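# Inner and Outer Approximation of the Covariance Ellipsoid of an Arbitrary Random Vector

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathcal E$ be the covariance ellipsoid of a random vector in $\mathbb R^n$ or $\ell_2$, and let $\hat{\mathcal E}$ be its empirical version. Mendelson and Pajor asked for which $\delta$ one has $\mathcal E\subset\hat{\mathcal E}+\delta B_2$ and $\hat{\mathcal E}\subset\mathcal E+\delta B_2$. In the high probability range, we determine the best $\delta$ in each inclusion separately and for every distribution, up to absolute constants and the fluctuation of a single Gaussian coordinate. As an application, we find how far the smallest singular value of a normalized matrix with i.i.d. isotropic rows falls below 1, whatever the law of the rows.

## 1 Introduction

This paper concerns the two ways in which a sample can misrepresent a covariance structure: it can lose directions, and it can exaggerate them.

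Let $X$ be a random vector in $\mathbb R^n$ or in $\ell_2$ (in which case $n=\infty$). We assume only that $\Lambda=\mathbb E(X\otimes X)$, defined weakly, is a bounded nonzero operator, and write $\lambda=\|\Lambda\|$. For independent copies $X_1,\dots,X_N$, put $\hat\Lambda=\frac1N\sum_iX_i\otimes X_i$, $\mathcal E=\Lambda^{1/2}B_2$ and $\hat{\mathcal E}=\hat\Lambda^{1/2}B_2$, where $B_2$ is the unit ball of the Euclidean norm $|\cdot|$.

**Question 1.** *Given the law of $X$, how large are*
$$\delta_-=\inf\{\delta\ge0:\mathcal E\subset\hat{\mathcal E}+\delta B_2\},\qquad \delta_+=\inf\{\delta\ge0:\hat{\mathcal E}\subset\mathcal E+\delta B_2\}\,?$$

Mendelson and Pajor [9] proposed these inclusions as a notion of approximation that should benefit from small eigenvalues of $\Lambda$, and left their study open. The support functions of the two ellipsoids are $h(v)=\langle\Lambda v,v\rangle^{1/2}$ and $\hat h(v)=\langle\hat\Lambda v,v\rangle^{1/2}$, so
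$$\delta_\pm=\sup_{|v|=1}\big(\pm(\hat h(v)-h(v))\big)_+ .$$
If $X$ is the feature map of a kernel with reproducing space $\mathcal H$, then $\delta_-$ is the best constant in the sampling inequality $\|f\|_{L_2(\mu)}\le\|f\|_{L_2(\mu_N)}+\delta\|f\|_{\mathcal H}$. The kernel need not be trace class.

The isotropic case of the first inclusion is a problem in its own right.

**Question 2.** *Given a law with $\Lambda=\mathrm{Id}$, how far below 1 is the smallest singular value $s_{\min}$ of the matrix with rows $X_i/\sqrt N$?*

Earlier answers are sufficient conditions of two kinds. Under a bound on $|X|$, Rudelson's inequality [11, 9] and the matrix Chernoff inequality [15] apply, with a logarithmic factor. Under moment or small-ball conditions on the linear forms $\langle X,v\rangle$, the logarithm disappears [13, 7, 10, 16]. These estimates are sharp for the worst law in a class, but can be far from the truth for a given law.

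For $\|\hat\Lambda-\Lambda\|$ there are upper bounds under moment assumptions [14, 1, 5], and a two-sided bound for Gaussian vectors [6]. However, even exact knowledge of this norm does not settle Question 2, since the largest singular value can diverge while the smallest stays close to 1.

Our answer uses one parameter, in which the norm and the linear forms both appear, and only the latter are multiplied by the logarithm.

**Definition 1.** *For $s>0$ let $T_s=(s+\Lambda/s)^{-1/2}$ and $Y_s=T_sX$. For $p\ge0$, let $\rho(p)$ be the infimum of all $\delta>0$ such that, for every $s>0$ and every unit vector $v$,*
$$\mathbb E\,\langle Y_s,v\rangle^2\min\Big\{1,\frac{|Y_s|^2+p\langle Y_s,v\rangle^2}{N\delta}\Big\}\le\delta. \tag{1.1}$$

We also need the error in one fixed direction, and the error caused by one point:
$$w_\pm(p)=\sup_{|v|=1}\big\|\big(\pm(\hat h(v)-h(v))\big)_+\big\|_p,\qquad D(x)=\sup_{|v|=1}\Big(\sqrt{h(v)^2+\langle x,v\rangle^2/N}-h(v)\Big).$$
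Here $\|\cdot\|_p$ is the $L_p$ norm. Set $D_N=\max_{i\le N}D(X_i)$, $d=\min\{n,N\}$ and $b_p=\sqrt{\lambda p/N}$. We write $\sim$ for equivalence up to absolute constants.

**Theorem 1.** *For every $X$ as above and $4+\log(d\log(eN))\le p\le N$,*
$$\|\delta_-\|_p+b_p\ \sim\ \rho(p)\ \sim\ \rho(0)+w_-(p)+b_p, \tag{1.2}$$
$$\|\delta_+\|_p+b_p\ \sim\ \rho(p)+w_+(p)+\|D_N\|_p. \tag{1.3}$$
*Consequently, (1.3) also holds with the Hausdorff distance $\max\{\delta_-,\delta_+\}$ in place of $\delta_+$.*

The term $b_p$ accounts for degenerate vectors such as $X=\pm e_1$. It is redundant when the two largest eigenvalues of $\Lambda$ are comparable (Lemma 5). In particular, we obtain the following.

**Corollary 1.** *Let $\Lambda=\mathrm{Id}$ on $\mathbb R^n$, $n\ge2$, and let $4+\log n\le p\le N$. Put*
$$\rho_*=\inf\Big\{\delta>0:\ \sup_{|v|=1}\mathbb E\,\langle X,v\rangle^2\min\Big\{1,\frac{|X|^2+p\langle X,v\rangle^2}{N\delta}\Big\}\le\delta\Big\}.$$
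*Then $\|(1-s_{\min})_+\|_p\sim\rho_*$. Moreover, for absolute constants $c,C>0$,*
$$\Pr(s_{\min}<1-C\rho_*)\le e^{-p},\qquad \Pr(s_{\min}<1-c\rho_*)\ge e^{-Cp}.$$

A logarithm that multiplies only a weak parameter is familiar for matrices with independent entries [2]. For general independent sums, such bounds are known with other parameters and higher powers of the logarithm [4]. The difficulty here is to treat one side of the spectrum while the other is uncontrolled, which rules out symmetrization.

We add the sample points one at a time and follow a resolvent potential, as in the barrier method [3, 13]. Our potential is different: it is built from diagonal resolvent entries at complex points, weighted exponentially along the real axis. Near that axis these entries retain enough monotonicity under rank one perturbations to distinguish the two signs.

### 1.1 Some Preliminaries

Throughout, $c$ and $C$ denote positive absolute constants, and $\psi(t)=e^t-1-t$. For $t\ge0$ we have $c\min\{t,t^2\}\le\psi(-t)\le\min\{t,t^2\}$ and $\psi(-t)\le\psi(t)$.

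The operator $\Lambda_s=\mathbb E(Y_s\otimes Y_s)=\Lambda(s+\Lambda/s)^{-1}$ satisfies
$$\|\Lambda_s\|\le\min\{s,\sqrt\lambda/2\}.\tag{1.4}$$
Thus (1.1) is automatic when $s\le\delta$. By monotonicity, it holds for every $\delta>\rho(p)$.

For $s=\sqrt\lambda$ there is equality in (1.4). Since $t\min\{1,at\}\ge at^2/(1+at)$, and the latter function is convex, Jensen's inequality shows that (1.1) forces $\delta\ge\min\{\sqrt\lambda/4,\ p\lambda/(8N\delta)\}$. Hence
$$\rho(p)\ge b_p/4\qquad(p\le N).\tag{1.5}$$

If $|v|=1$ and $v'=T_sv$, then $s|v'|^2+h(v')^2/s=1$. Therefore $2\varepsilon h(v')|v'|+\varepsilon^2|v'|^2\le\varepsilon+\varepsilon^2/s$ for all $\varepsilon\ge0$. Writing $S_s=NT_s(\hat\Lambda-\Lambda)T_s$, we obtain
$$\pm\langle S_sv,v\rangle\le N(\varepsilon+\varepsilon^2/s),\quad\text{where }\varepsilon=\big(\pm(\hat h-h)(v'/|v'|)\big)_+\le\delta_\pm,\tag{1.6}$$
and in the same way,
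$$|T_sx|^2\le N\big(D(x)+D(x)^2/s\big).\tag{1.7}$$

Finally, we recall the rank one spectral shift formula (see [12]). For a symmetric matrix $M$ and a vector $x$, let $\tau_x$ be the spectral measure, so that $\int f\,d\tau_x=\langle f(M)x,x\rangle$. Put $g_x(u)=\langle(u-M)^{-1}x,x\rangle$.

**Lemma 1.** *For $a>0$ and $f\in C^1(\mathbb R)$,*
$$\operatorname{tr}f(M+a\,x\otimes x)-\operatorname{tr}f(M)=\int_{\{g_x>1/a\}}f'(u)\,du.$$
*In particular, $\{g_x>1\}$ has Lebesgue measure $|x|^2$ (Boole's identity).*

Indeed, by interlacing, the number of eigenvalues above $u$ increases by 0 or 1. It increases exactly when the ratio $1-ag_x(u)$ of the two characteristic polynomials is negative.

## 2 Results

The main step is a deviation inequality for one side of the spectrum. Its assumption on linear forms involves only the corresponding side of their tails.

**Theorem 2.** *Fix a sign, $p\ge1$ and $\kappa>0$. Let $Y$ be a random vector in $\mathbb R^n$ or $\ell_2$ such that*
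$$|Y|^2\le\kappa,\qquad N\big\|\mathbb E|Y|^2\,Y\otimes Y\big\|\le\kappa^2,\qquad \sup_{|v|=1}N\,\mathbb E\,\psi\big(\pm p\langle Y,v\rangle^2/\kappa\big)\le p .$$
*If $Y_1,\dots,Y_N$ are independent copies of $Y$ and $t\ge1$, then with probability at least $1-de^{-pt}$,*
$$\pm\sum_{i=1}^N\big(Y_i\otimes Y_i-\mathbb E(Y\otimes Y)\big)\preceq Ct\kappa\,\mathrm{Id}.$$

We first describe the potential. For a symmetric matrix $M$ and $u\in\mathbb R$, put $G=(u-\mathrm i-M)^{-1}$ and $G_{xz}=x^{T}Gz$. Let $f_1(r)=r/(r^2+1)$ and $f_2(r)=1/(r^2+1)$, and define three functions of $u$:
$$R_x=f_1*\tau_x,\qquad I_x=f_2*\tau_x,\qquad H_x=\sqrt{f_2}*\tau_x .$$
Then $G_{xx}=R_x+\mathrm iI_x$, $|Gx|^2=I_x$ and $|G_{xx}|\le H_x$.

Let $\varphi$ vanish on $(-\infty,1]$ and have derivative $\varphi'(t)=\min\{(t-1)_+,1\}$. Note that $(\varphi')^2\le2\varphi$. Set
$$F_x(M)=\int_{\mathbb R}e^u\varphi(R_x(u))\,du,\qquad P_x(M)=F_x(M)+\langle e^Mx,x\rangle .$$
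Informally, $R_x(u)>1$ indicates that adding $x\otimes x$ would push an eigenvalue past $u$.

**Lemma 2.** *For all $M$ and $x$:*

*(a) $\int e^uH_x^2\,1_{\{H_x\ge6\}}\,du\le CP_x$.*

*(b) $\int e^uI_x^2\,1_{\{R_x+kI_x\ge1\}}\,du\le Ce^{5k}P_x$ for $k\ge1$, and $\int e^u\varphi'(R_x)I_x\,du\le CP_x$.*

*(c) $\operatorname{tr}e^{M+a\,x\otimes x}-\operatorname{tr}e^M-a\langle e^Mx,x\rangle\le Ca^2P_x$ for $|a|\le1/10$.*

**Proof.** We drop the index $x$. Put $m_\ell(u)=\tau([u-\ell,\infty))$, so that $\int e^um_\ell\,du=e^\ell\langle e^Mx,x\rangle$.

(a) We have $f_1(r)\ge\frac12\sqrt{f_2(r)}-1_{\{r\le1\}}$, and hence $R\ge H/2-m_1$. Thus $1_{\{H\ge6\}}\le m_1+2\varphi(R)$, and
$$\int e^u1_{\{H\ge6\}}\,du\le eP.\tag{2.1}$$
Also, $H(u+\ell)\ge H(u)/(1+\ell)$ for $\ell\ge0$. By translation, $\int e^u1_{\{H\ge6(1+\ell)\}}\,du\le e^{1-\ell}P$. Multiply by $36(2+\ell)^2$ and sum over $\ell=0,1,\dots$.

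(b) On $[2,\infty)$ we have $-f_1'\ge\frac35f_2$, and $f_2$ is decreasing. Since $|f_1|\le1/2$ and $f_2\le1$ everywhere,
$$f_1(r-5k)\ge f_1(r)+3kf_2(r)-4k\,1_{\{r\le5k+2\}} .$$
Hence $R(u-5k)\ge R(u)+3kI(u)-4k\,m_{5k+2}(u)$. If $R(u)+kI(u)\ge1$, then either $I(u)\le4m_{5k+2}(u)$ or $R(u-5k)\ge1+I(u)$. In both cases,
$$\min\{I(u),1\}^2\le4m_{5k+2}(u)+2\varphi(R(u-5k)).$$
Integrate against $e^u$, and use (a) with $I^2\le36\min\{I,1\}^2+H^21_{\{H\ge6\}}$. This gives the first estimate. The second follows from $\varphi'(R)I\le\varphi(R)+I^21_{\{R+I\ge1\}}$.

(c) The entire function $f(a)=\operatorname{tr}e^{M+a\,x\otimes x}$ has nonnegative Taylor coefficients. Indeed, by Duhamel's expansion, those of positive order are integrals of products of factors $\langle e^{tM}x,x\rangle$. The left side of (c) is therefore at most $100a^2(f(1/10)-f(0))$. By Lemma 1,
$$f(1/10)-f(0)=\int_{\{g_x>10\}}e^u\,du .$$
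For an integer $j$, let $x_j$ be the spectral projection of $x$ onto $[j-1,\infty)$. If $u\in[j,j+1)$, then $g_x(u)\le\sqrt2H(u)+g_{x_j}(u)$. So $g_x(u)>10$ implies $H(u)\ge6$ or $g_{x_j}(u)>1$. By (2.1) and Boole's identity, the integral is at most
$$eP+\sum_je^{j+1}\tau([j-1,\infty))\le CP.\qquad∎$$

**Proof of Theorem 2.** The assumptions pass to orthogonal projections of $Y$, so by a monotone limit we may work in finite dimension.

Let $\nu$ be $N$ times the law of $y=\sqrt{p/(13\kappa)}\,Y$, ignoring any atom at 0. Write $y=\sqrt a\,z$, where $|z|^2=p$ and $a\le1/13$. Let $\mu$ be the image of the measure $a^2d\nu(y)$ under $y\mapsto z$. The first two assumptions give $\int z\otimes z\,d\mu\preceq p\,\mathrm{Id}$ and show that the total mass $|\mu|$ is at most $d$. In particular,
$$\int|G_{xz}|^2\,d\mu(z)\le pI_x,\qquad \int|G_{xz}|^2\,d\mu(x)\le pI_z.\tag{2.2}$$

Let $(t_j,y_j)$ be a Poisson process with intensity $dt\,d\nu$, and put
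$$M_t=\pm\Big(\sum_{t_j\le t}y_j\otimes y_j-t\int y\otimes y\,d\nu\Big).$$
The generator of this process is
$$\mathcal Lf(M)=\int\big[f(M\pm y\otimes y)-f(M)\mp f'(M)(y\otimes y)\big]\,d\nu(y).$$
Set $\Phi=\int F_x\,d\mu(x)$ and $\Theta=\operatorname{tr}\psi(M)$. Lemma 2(c) gives $\mathcal L\Theta\le C\int P_x\,d\mu$. We claim that
$$\mathcal L\Phi\le Cp\int P_x\,d\mu(x).\tag{2.3}$$

By the Sherman–Morrison formula, the change of $R_x(u)$ caused by a jump, and its linear part, are
$$J=\pm\operatorname{Re}\frac{aG_{xz}^2}{1\mp aG_{zz}},\qquad J_0=\pm a\operatorname{Re}G_{xz}^2 .$$
Thus $\mathcal L\Phi$ is the integral of
$$\Xi=\varphi(R_x+J)-\varphi(R_x)-\varphi'(R_x)J_0$$
against $e^u\,du\,d\mu(x)\,d\nu(y)$. We divide it into three contributions.

*The region $a|G_{zz}|>1/2$.* Here $H_z\ge6$. Since $|1\mp aG_{zz}|\ge aI_z$, we have
$$|\Xi|\le|J|+|J_0|\le(I_z^{-1}+a)|G_{xz}|^2.$$
By (2.2), the integral in $x$ is at most $p(1+aI_z)\le6pa^2H_z^2$. By Lemma 2(a), this region contributes at most the right side of (2.3).

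From now on assume $a|G_{zz}|\le1/2$. Write $\Xi=\varphi'(R_x)(J-J_0)+\Psi$, where
$$\Psi=\varphi(R_x+J)-\varphi(R_x)-\varphi'(R_x)J\le J^2/2.$$

*The first order term.* We have $|J-J_0|\le2a^2|G_{zz}||G_{xz}|^2$, and so
$$\varphi'(R_x)|J-J_0|\le2a^2|G_{xz}|^2\big(6\varphi'(R_x)+H_z1_{\{H_z\ge6\}}\big).$$
Use (2.2), integrating the first summand in $y$ and the second in $x$. For fixed $u$, the total is at most
$$2p\int\big(6\varphi'(R_x)I_x+H_x^21_{\{H_x\ge6\}}\big)\,d\mu(x).$$
Parts (a) and (b) of Lemma 2 give the required bound.

*The remainder $\Psi$.* Put $\xi=|y^TGx|^2/|Gx|^2$, so that $|J|\le2\xi I_x$. Splitting $Gx$ into real and imaginary parts shows that $\xi\le\max\{\langle y,v_1\rangle^2,\langle y,v_2\rangle^2\}$, where the unit vectors $v_1,v_2$ do not depend on $y$. The third assumption therefore gives
$$\int\psi(\pm13\xi)\,d\nu(y)\le2p.\tag{2.4}$$

Suppose that the sign is $+$. Then $\Psi\le2\xi^2I_x^21_{\{R_x+2\xi I_x\ge1\}}$, and (2.4) gives $\int\xi^2e^{12\xi}d\nu\le Cp$. Splitting according to $k-1\le2\xi<k$, we get
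$$\int\Psi\,d\nu\le Cp\sum_{k\ge1}e^{-6k}I_x^2\,1_{\{R_x+kI_x\ge1\}},$$
and Lemma 2(b) applies.

Suppose that the sign is $-$. Now (2.4) gives only $\int\min\{\xi,\xi^2\}\,d\nu\le Cp$. To compensate, we show that $R_x$ cannot increase by much. Write $G_{xz}=\alpha+\mathrm i\beta$ and $a^{-1}+G_{zz}=A+\mathrm iB$, where $A\ge1/(2a)$. Since $\operatorname{Im}G\succeq0$, we have $\beta^2\le I_xI_z$. Hence
$$J=-\operatorname{Re}\frac{(\alpha+\mathrm i\beta)^2}{A+\mathrm iB}=\frac{\beta^2}{A}-\frac{(A\alpha+B\beta)^2}{A(A^2+B^2)}\le2aI_xI_z\le I_x .$$
So $\Psi=0$ unless $R_x+I_x\ge1$. In addition to $\Psi\le2\xi^2I_x^2$, we have $\Psi\le I_x^2/2$ when $J\ge0$, and $\Psi\le\varphi'(R_x)|J|\le2\xi\varphi'(R_x)I_x$ when $J<0$. Therefore
$$\Psi\le2\min\{\xi,\xi^2\}\big(I_x^21_{\{R_x+I_x\ge1\}}+\varphi'(R_x)I_x\big).$$
Integrating in $y$ and applying Lemma 2(b) completes the proof of (2.3).

Now let $V=\Phi+p\Theta+p|\mu|$. Since $e^t\le2\psi(t)+2$, we have $\int P_x\,d\mu\le2V$, and thus $\mathcal LV\le CpV$. At $M=0$, the function $\varphi(R_x)$ is at most $p$ and vanishes outside $[0,p]$, so $V(0)\le2pe^p|\mu|$.

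The function $V$ is $C^1$, and it and its derivative grow at most exponentially in $\|M\|$. Also, $\sup_{t\le1}\|M_t\|$ has all exponential moments. Dynkin's formula and Gronwall's inequality therefore yield
$$\mathbb E\operatorname{tr}\psi(M_1)\le d\,e^{Cp}.$$

To return to a sample of fixed size, realize $M_1$ as
$$\pm\sum_{i\le N}\Big(\sum_{j\le\pi_i}y_{ij}\otimes y_{ij}-\mathbb E(y\otimes y)\Big),$$
where the $\pi_i$ are Poisson variables of mean 1, the $y_{ij}$ are copies of $y$, and all are independent. Its conditional expectation given $(y_{i1})_{i\le N}$ is
$$\pm(1-e^{-1})\sum_{i\le N}\big(y_{i1}\otimes y_{i1}-\mathbb E(y\otimes y)\big).$$
Let $S$ be the centered sum in the theorem. Since $\operatorname{tr}\psi$ is convex, $\mathbb E\operatorname{tr}\psi(\pm cpS/\kappa)\le de^{Cp}$. Markov's inequality finishes the proof. ∎

### 2.1 Approximation of the Covariance Ellipsoid

The next two lemmas show that the assumptions of Theorem 2 are essentially necessary. Both hold for either sign.

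**Lemma 3.** *If $4\le p\le N$, then $\rho(0)\le C(\|\delta_\pm\|_p+b_p)$.*

**Proof.** Let $\delta=\|\delta_\pm\|_p+b_p$, which we may assume finite. Fix $s\ge\delta$ and a unit vector $v$. Put $Y=Y_s/\sqrt{2N\delta}$, $\Sigma=\mathbb E(Y\otimes Y)$ and $S=S_s/(2N\delta)$. By (1.4) and (1.6), $\sqrt N\|\Sigma\|\le1$ and $\pm S\preceq\zeta\,\mathrm{Id}$, where $\zeta\ge0$ and $\|\zeta\|_2\le1$. Define
$$U=\frac{\langle Y,v\rangle Y}{1+|Y|^2},\qquad W=N\,\mathbb E\frac{\langle Y,v\rangle^2|Y|^2}{1+|Y|^2}.$$
It suffices to prove $W\le C$, since then $C\delta$ satisfies (1.1) with $p=0$. We may assume $W\ge1$.

We have $|U|\le1$, $N\mathbb E|U|^2\le W$ and $N\mathbb E\langle Y,U\rangle^2\le W$. In particular, $|\mathbb EU|^2\le W/N$. Let $U_i$ be the copy of $U$ determined by $X_i$, and put $\bar U=U-\mathbb EU$ and $Z=\sum_i(U_i-\mathbb EU)$. By independence,
$$\mathbb E\langle Sv,Z\rangle=W-N\langle\Sigma v,\mathbb EU\rangle\ge W-\sqrt W,$$
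$$|\mathbb E\langle SZ,Z\rangle|=N\big|\mathbb E\langle Y,\bar U\rangle^2-\mathbb E\langle\Sigma\bar U,\bar U\rangle\big|\le4W,$$
and $\mathbb E|Z|^4\le3W^2+4W\le7W^2$. Test $S$ on the random vector $u=v\pm Z/\sqrt W$. Since $\mathbb E\langle Sv,v\rangle=0$,
$$2\sqrt W-6\le\pm\mathbb E\langle Su,u\rangle\le\|\zeta\|_2(\mathbb E|u|^4)^{1/2}\le(1+7^{1/4})^2.\qquad∎$$

**Lemma 4.** *Let $4\le p\le N$ and $\delta>\max\{\rho(0),w_\pm(p),b_p\}$. For $s\ge\delta$ and $|v|=1$, the variable $\xi=\langle Y_s,v\rangle^2/(2N\delta)$ satisfies*
$$N\,\mathbb E\,\psi\big(\pm p\min\{\xi,1\}/32\big)\le p.\tag{2.5}$$
*Moreover, $\rho(p)\le C\delta$.*

**Proof.** Put $q=p/2$. By (1.6), (1.4) and (1.1) respectively,
$$\Big\|\Big(\pm\sum_{i\le N}(\xi_i-\mathbb E\xi)\Big)_+\Big\|_q\le1,\qquad\sqrt{Np}\,\mathbb E\xi\le1,\qquad N\,\mathbb E\,\xi1_{\{\xi>1\}}\le1 .$$
Let $\eta=\xi$ for the sign $-$, and $\eta=\min\{\xi,1\}$ for the sign $+$. The martingale $Z_k=\pm\sum_{i\le k}(\eta_i-\mathbb E\eta)$ has increments at most 1, and $\|(Z_N)_+\|_q\le2$. By Doob's inequality, $\Pr(\max_{k\le N}Z_k>2e)\le e^{-q}$.

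We use Hoffmann-Jørgensen's iteration (see [8]). Restart the walk whenever it has gained more than $2e$. Each such gain is at most $2e+1<8$, so $\Pr(Z_N>8j)\le e^{-jq}$ for integers $j\ge0$. With $\theta=p/32$,
$$\mathbb Ee^{\theta Z_N}\le\sum_{j\ge0}e^{(j+1)q/2-jq}\le e^q .$$
Thus $\mathbb Ee^{\pm\theta\eta}\le e^\alpha$, where $\alpha=q/N\pm\theta\mathbb E\eta$ and $|\alpha|\le\frac{17}{32}\sqrt{p/N}$. It follows that $\mathbb E\psi(\pm\theta\eta)\le q/N+\alpha^2\le p/N$, which proves (2.5).

Finally,
$$\xi\min\{1,p\xi\}\le\xi1_{\{\xi>1\}}+\frac Cp\,\psi\big(\pm p\min\{\xi,1\}/32\big),$$
so $N\mathbb E\,\xi\min\{1,p\xi\}\le C$. Together with $\delta>\rho(0)$, this shows that $C\delta$ satisfies (1.1). ∎

**Proof of Theorem 1.** Since $w_\pm(p)\le\|\delta_\pm\|_p$, Lemmas 3 and 4 give
$$\rho(p)\le C\big(\rho(0)+w_\pm(p)+b_p\big)\le C'\big(\|\delta_\pm\|_p+b_p\big).\tag{2.6}$$
In view of (1.5), it remains to prove the two upper bounds and to show that $\|D_N\|_p$ is necessary.

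For $\delta>\rho(p)$, let $\mathcal S=\{\delta,2\delta,4\delta,\dots\}$, stopping at the first element that is at least $\sqrt\lambda$. By (1.5), $|\mathcal S|\le3\log(eN)$, and so $d|\mathcal S|\le e^p$. For a unit vector $v$, the smallest $s\in\mathcal S$ with $s\ge h(v)$ satisfies
$$|T_s^{-1}v|^2=s+h(v)^2/s\le4\max\{h(v),\delta\}.\tag{2.7}$$

*The upper bound on $\delta_-$.* Let $\delta>\rho(p)$, $\kappa=N\delta$ and $Y=Y_s1_{\{|Y_s|^2\le\kappa\}}$. By (1.1), $Y$ satisfies the assumptions of Theorem 2 with the sign $-$, and $\Lambda_s-\mathbb E(Y\otimes Y)\preceq\delta\,\mathrm{Id}$. Restoring the discarded points only increases the empirical operator.

Hence, for $t\ge1$, with probability at least $1-e^{-p(t-1)}$ we have $-S_s\preceq CtN\delta\,\mathrm{Id}$ for all $s\in\mathcal S$. By (2.7), on this event
$$h(v)^2-\hat h(v)^2\le4Ct\delta\max\{h(v),\delta\}\qquad(|v|=1).$$
If $h(v)>\delta$, divide by $h(v)$. Otherwise, $h(v)-\hat h(v)\le\delta$. We conclude that
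$$\Pr(\delta_->Ct\delta)\le e^{-p(t-1)}\qquad(t\ge1).\tag{2.8}$$
Integration gives $\|\delta_-\|_{2p}\le C\rho(p)$, and (1.2) follows.

*The upper bound on $\delta_+$.* Let $\delta>4\rho(p)+w_+(p)+\|D_N\|_p$. Call $X_i$ large if $D(X_i)>e\delta$. For $s\in\mathcal S$, put $Y=Y_s1_{\{D(X)\le e\delta\}}$.

By (1.7), $|Y|^2\le11N\delta$. By (1.1), $\|\mathbb E|Y|^2Y\otimes Y\|\le11N\delta^2$. With $\xi$ as in Lemma 4, $\langle Y,v\rangle^2\le12N\delta\min\{\xi,1\}$. So (2.5) shows that Theorem 2 applies with the sign $+$ and $\kappa=384N\delta$.

Since $\mathbb E(Y\otimes Y)\preceq\Lambda_s$, the same union bound and (2.7) give a random variable $\varepsilon\ge0$ with $\|\varepsilon\|_p\le C\delta$ such that
$$\frac1N\sum_{X_i\text{ not large}}\langle X_i,v\rangle^2\le(h(v)+\varepsilon)^2\qquad(|v|=1).$$
Let $Z$ be the sum of $D(X_i)$ over the large points. Those points contribute at most $2h(v)Z+Z^2$ to $\hat h(v)^2$. Therefore $\delta_+\le\varepsilon+Z$.

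Let $L$ be the number of large points. Then $\Pr(L\ge1)\le e^{-p}$, so $\mathbb EL\le2e^{-p}$ and $\mathbb E(1+L)^p\le\mathbb Ee^{pL}\le e^2$. By Hölder's inequality and independence,
$$\mathbb EZ^p\le\mathbb E(1+L)^p\cdot N\,\mathbb E\,D(X)^p1_{\{D(X)>e\delta\}}\le2e^2\,\mathbb ED_N^p .$$
The last step uses the disjoint events on which $X_i$ is the only large point. Thus $\|\delta_+\|_p\le C\delta$.

*The necessity of $\|D_N\|_p$.* Let $\delta=\|\delta_+\|_p+b_p<\infty$. By (2.6) and (1.2), $\mathbb E\delta_-\le C\delta$. For a fixed unit vector $v$, the variable $Q=\frac1N\sum_{j\ne i}\langle X_j,v\rangle^2$ satisfies
$$\mathbb E(h(v)^2-Q)_+\le2h(v)\mathbb E\delta_-+h(v)^2/N\le C_1\delta h(v).$$
So $Q\ge h(v)^2-2C_1\delta h(v)$ with probability at least $1/2$.

If $D(x)>t$, choose a unit $v$ with $h(v)^2+\langle x,v\rangle^2/N>(h(v)+t)^2$. Since $Q$ is independent of $X_i$,
$$\Pr(\delta_++C_1\delta>t\mid X_i=x)\ge1/2 .$$
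Suppose that $\pi=\Pr(D(X)>t)>0$, and let $m=\min\{N,\lceil1/(4\pi)\rceil\}$. Decomposing according to the first $i\le m$ with $D(X_i)>t$,
$$\Pr(\delta_++C_1\delta>t)\ge\sum_{i\le m}\pi\big(\tfrac12-(i-1)\pi\big)\ge\frac{m\pi}4\ge\frac{\Pr(D_N>t)}{16}.$$
Hence $\|D_N\|_p\le C\delta$, and (1.3) follows. ∎

We turn to the removal of $b_p$.

**Lemma 5.** *If $h(v)^2\ge\lambda'|v|^2$ on a two-dimensional subspace, then $\|\delta_\pm\|_p\ge c\sqrt{\lambda'p/N}$ for $2\le p\le N$.*

**Proof.** Choose a basis $v_1,v_2$ of the subspace that is orthonormal for $h$, and let $v=v_1\cos\theta+v_2\sin\theta$. For fixed $X$, the function $\langle X,v\rangle^2-1$ has the form $r-1+r\cos(2\theta-\theta_0)$ with $r\ge0$. The average of its modulus over $\theta$ is at least $\max\{|r-1|,r/2\}\ge1/3$. So there is $v$ with $|v|^2\le1/\lambda'$ for which $\xi=\langle X,v\rangle^2$ has mean 1 and $\mathbb E|\xi-1|\ge1/3$.

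Let $\epsilon$ be the sign of $\xi$ minus its median, with ties randomized so that $\mathbb E\epsilon=0$. Then $\mathbb E(\xi\mid\epsilon)=1+\gamma\epsilon$, where $1/6\le\gamma\le1$. Both functions $t\mapsto(\pm(\sqrt t-1))_+^p$ are convex. By Jensen's inequality and the standard lower bound on moments of a sum of random signs,
$$|v|\,\|\delta_\pm\|_p\ge\frac\gamma3\Big\|\Big(\frac1N\sum_{i\le N}\epsilon_i\Big)_+\Big\|_p\ge c\sqrt{p/N}.\qquad∎$$

**Proof of Corollary 1.** Here $\delta_-=(1-s_{\min})_+$. Condition (1.1) is most restrictive at $s=1$, so $\rho_*=2\rho(p)$. This single scale suffices in the proof of (2.8), which therefore holds for $p\ge4+\log n$. It gives the first probability estimate and $\|\delta_-\|_{2p}\le C\rho_*$.

By Lemmas 3, 4 and 5, $\|\delta_-\|_p\ge c\rho_*$. The Paley–Zygmund inequality for $\delta_-^p$ gives the second probability estimate. ∎

**Example.** Let $X$ be isotropic, with $\|\langle X,v\rangle\|_q\le L$ for all unit $v$ and some $2<q\le4$. Using $\min\{1,t\}\le t^{q/2-1}$ and Hölder's inequality,
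$$\rho_*\le L^2\big((n+p)/N\big)^{1-2/q}.$$
This recovers the rates of [7, 10, 16].

Suppose instead that $X$ is isotropic with $|X|^2=n$, as for the Lewis basis discussed in [9], and let $p=4+\log n$. Then $\rho_*\le\sqrt{n(1+p)/N}$, which is Rudelson's rate. But we also have
$$\rho_*\le\sqrt{2n/N}+\sup_{|v|=1}\mathbb E\langle X,v\rangle^21_{\{\langle X,v\rangle^2>n/p\}}.\tag{2.9}$$
So $O(n)$ points give $s_{\min}\ge1/2$ with high probability as soon as every linear form has all but a small fixed fraction of its second moment below the level $\sqrt{n/p}$. Moment and small-ball conditions require control at a level independent of $n$.

### 2.2 Some Remarks

Theorem 1 confirms the expectation in [9] that small eigenvalues help. If $\|\langle X,v\rangle\|_4\le Lh(v)$ for all $v$, then (1.4) and $\operatorname{tr}\Lambda_s\le\operatorname{tr}\Lambda/s$ give
$$\rho(p)\le L^2\sqrt{(\operatorname{tr}\Lambda+p\lambda)/N}.$$
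Without any such assumption, for every $R>0$,
$$\rho(p)^2\le\big\|\mathbb E(X\otimes X)1_{\{|X|>R\}}\big\|+(1+p)R^2/N.$$
This is useful even for kernels that are not trace class, for which $\|\delta_+\|_2=\infty$.

For compact $\Lambda$, the min-max principle gives $-\delta_-\le\hat\lambda_k^{1/2}-\lambda_k^{1/2}\le\delta_+$ for the ordered eigenvalues of $\hat\Lambda$ and $\Lambda$. Thus the theorem bounds all eigenvalues of the Gram matrix at once, with separate errors from above and below.

The two inclusions can behave differently even when $|X|$ is constant. Let $X$ be $\sqrt n$ times a random coordinate vector with probability $\gamma$, and uniform on the sphere of radius $\sqrt n$ otherwise. Take $N=Ln$, with $\gamma$ and $L$ fixed and $n\to\infty$. By (2.9), with high probability $\delta_-\le C(\gamma+L^{-1/2})$. On the other hand, some coordinate vector is drawn on the order of $\log n/\log\log n$ times, so $\delta_+\to\infty$.

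Finally, a lower bound on $p$ of order $\log d$ cannot be avoided in these formulas. If $X$ is $\sqrt n$ times a random coordinate vector and $N=\lfloor\frac12n\log n\rfloor$, then $\delta_-=1$ with probability tending to 1, whereas $\rho(p)\to0$ for $p=o(\log n)$. For lower moments, including the expectation, Theorem 1 supplies only an upper bound. We leave their exact order open.
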